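# A Short Proof That Kinematic State Abstraction Yields Efficient Rich-Observation Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Misra, Henaff, Krishnamurthy and Langford (2019): their algorithm HOMER finds a policy cover and a near-optimal policy in a Block MDP, using a number of episodes independent of the size of the observation space. The proof writes a transformed visitation probability as an $L^2$ norm. The passage from learned abstract states to true latent states then follows from one scalar inequality and the triangle inequality, with no coupling. The algorithm and assumptions are unchanged, and the bounds improve. With $N$ abstract states and reachability $\eta$, the regression sample size drops by a factor $N^2$, and the sample size for training exploration policies drops by a factor $N/\eta$.

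## 1 Introduction

In a Block MDP, an agent sees rich observations emitted by a few hidden states, and it must learn to reach all of those states. HOMER (Misra et al., 2019) does this one time step at a time. It trains a regressor to tell true transitions from mismatched ones, reads a partition of the observations off the regressor's bottleneck, and trains one policy to reach each cell of the partition.

With finite data, a cell may mix several hidden states, and a hidden state may be split among several cells. Why should a policy that is good at reaching a cell also be good at reaching a state?

The original analysis answers this by comparing observations in pairs. It introduces a four-argument discrepancy function and two coupled distributions, translates between them, and derives a comparison lemma for policies.

In this paper we measure visits to a set $E$ by

$$\sigma_\pi(E)=\sqrt{1+\mathbb P_\pi[E]/\rho(E)},$$

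where $\rho$ is the distribution of next observations in the training data. This quantity is the $L^2$ norm, over $E$, of a function that the regressor estimates. The estimate does not distinguish observations within a cell, so the triangle inequality shows that $\sigma_\pi$ is nearly the same on a cell and on any substantial subset of it. On all subsets of one hidden state, $\sigma_\pi$ is exactly the same. Intersecting a cell with a state answers the question.

The appendices contain the full proof, including the guarantees for policy search and regression. They invoke no lemma from the original paper or from later work.

## 2 Preliminaries

We use the setting of Misra et al. (2019). A Block MDP has horizon $H$, a finite state space $\mathcal S=\mathcal S_1\sqcup\dots\sqcup\mathcal S_H$, a countable observation space $\mathcal X=\mathcal X_1\sqcup\dots\sqcup\mathcal X_H$, and an action set $\mathcal A$ of size $K$.

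An episode starts at a random $s_1\in\mathcal S_1$. At step $h$ the agent sees $x_h\sim q(\cdot\mid s_h)$, plays $a_h$, moves to $s_{h+1}\sim T(\cdot\mid s_h,a_h)$, and receives $r_h\sim R(x_h,a_h,x_{h+1})$. The last step has no successor. Rewards are nonnegative and sum to at most one on every trajectory.

A policy is any map $\pi:\mathcal X\to\Delta(\mathcal A)$. We write $V(\pi)$ for its expected total reward, and $\mathbb P_\pi[\cdot]$ for its probability of visiting a state, an observation, or a subset of a layer.

**Environment assumptions.** The supports $\mathcal X_s$ of the emission distributions partition $\mathcal X$. Each observation therefore determines its state, so $T(s'\mid x,a)$ and $T(x'\mid x,a)$ are well defined. For every policy,

$$\mathbb P_\pi[E]=\mathbb P_\pi[s]\,q(E\mid s)\qquad\text{for all }E\subseteq\mathcal X_s. \tag{1}$$

**Function classes.** The agent has a finite policy class $\Pi$. Members of $\Pi_{\rm NS}=\Pi^H$ use one element of $\Pi$ at each step. The agent also has a finite class $\Phi_N$ of decoders $\mathcal X\to[N]$. The regressor class $\mathcal F_N$ consists of the functions

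$$(x,a,x')\mapsto w\big(\phi^{\rm F}(x),a,\phi^{\rm B}(x')\big),$$

where $\phi^{\rm F},\phi^{\rm B}\in\Phi_N$ and $w:[N]\times\mathcal A\times[N]\to[0,1]$ is an arbitrary table.

**Reward-free learning.** Let $\eta(s)=\max_{\pi\in\Pi_{\rm NS}}\mathbb P_\pi[s]$ and $\eta_{\min}=\min_s\eta(s)$. Let $\bar\eta(s)\ge\eta(s)$ be the maximum over *all* policies, which is attained by backward induction.

**Definition 1 (Covers).** A collection $\Psi$ of policies is a *$1/2$-policy cover* of $\mathcal S_h$ if $\max_{\psi\in\Psi}\mathbb P_\psi[s]\ge\eta(s)/2$ for all $s\in\mathcal S_h$. We call it a *strong cover* if $|\Psi|\le N$ and this holds with $\bar\eta(s)$ in place of $\eta(s)$.

**Computational oracles.** Given tuples $(x,a,p,r)$, the oracle CB maximizes $\sum r\,\pi(a\mid x)/p$ over $\pi\in\Pi$. Given tuples $(x,a,x',y)$, the oracle REG minimizes $\sum(f(x,a,x')-y)^2$ over $f\in\mathcal F_N$. On $n$ examples they take time $\mathrm{Time}_{\rm pol}(n)$ and $\mathrm{Time}_{\rm reg}(n)$.

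## 3 Learning an Abstraction for Exploration

We recall the algorithm of Misra et al. Its subroutine is Policy Search by Dynamic Programming (Bagnell et al., 2003).

**PSDP$(\Psi_{1:m},R',m,n)$.** For $t=m,\dots,1$:

1. Run $n$ independent episodes. In each, follow a uniformly chosen member of $\Psi_t$ to an observation $x\in\mathcal X_t$, play a uniform action $a$, and continue with $\hat\pi_{t+1:m}$. Record $(x,a,1/K,r)$, where $r$ is the total $R'$-reward in steps $t,\dots,m$.
2. Let $\hat\pi_t$ be the output of CB on these tuples.

Return $\hat\pi_{1:m}$.

**HOMER.** Let $\Psi_1$ consist of the policy with no steps. For $h=2,\dots,H$:

1. To sample a transition $(x,a,x')$, follow a uniformly chosen member of $\Psi_{h-1}$ to step $h-1$ and play a uniform action. To form an example, sample two independent transitions and a fair bit $y$. Record $(x_1,a_1,x_1',1)$ if $y=1$, and $(x_1,a_1,x_2',0)$ otherwise.
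2. Run REG on $n_{\rm reg}$ independent examples. Its backward decoder defines the *cells* $B_i=\{x'\in\mathcal X_h:\hat\phi^{\rm B}(x')=i\}$.
3. For each $i\in[N]$, let $\psi_i=\mathrm{PSDP}(\Psi_{1:h-1},\mathbf 1\{x'\in B_i\},h-1,n_{\rm psdp})$. Set $\Psi_h=\{\psi_1,\dots,\psi_N\}$.

Return $\Psi_{1:H}$, the decoders, and $\hat\pi=\mathrm{PSDP}(\Psi_{1:H},R,H,n_{\rm eval})$.

## 4 Theoretical Analysis

We work under the expressivity conditions of the original theorem.

**Assumption 1 (Realizability).**

(a) Let $R'$ be either $R$ or a reward $\mathbf 1\{x'\in\mathcal X_h,\ \phi(x')=i\}$ with $\phi\in\Phi_N$, $i\in[N]$ and $h\in[H]$. For each step $t$ and each $\pi'\in\Pi_{\rm NS}$, some member of $\Pi$ is greedy on all of $\mathcal X_t$ for the action-value function of $\pi'$ under $R'$.

(b) For each $h\ge2$ and each fully supported $\rho\in\Delta(\mathcal S_h)$, some $f_\rho\in\mathcal F_N$ satisfies

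$$f_\rho(x,a,x')=\frac{T(s\mid x,a)}{T(s\mid x,a)+\rho(s)}\qquad(x\in\mathcal X_{h-1},\ a\in\mathcal A,\ s\in\mathcal S_h,\ x'\in\mathcal X_s).$$

Misra et al. assume (b) for every $N$ at least the kinematic inseparability dimension $N_{\rm KD}$, and they run the algorithm with such an $N$. We need no other consequence of $N\ge N_{\rm KD}$.

**Theoretical guarantees.** For $\epsilon,\delta,\eta\in(0,1)$, put

$$\delta_0=\frac{\delta}{2NH^2},\qquad \kappa=\frac1{30}\sqrt{\frac\eta N},\qquad \Delta=\frac{\kappa^2\eta^2}{64N^3K^3}.$$

**Theorem 1 (Main Result).** *Suppose that Assumption 1 holds and $\eta\le\eta_{\min}$. Run HOMER with any sample sizes satisfying*

$$n_{\rm reg}\ge\frac{32}{\Delta}\Big(N^2K\ln\frac5\Delta+\ln\frac{|\Phi_N|^2}{\delta_0}\Big),$$

$$n_{\rm psdp}\ge\frac{32N^2H^2K}{\kappa^2}\ln\frac{|\Pi|}{\delta_0},\qquad n_{\rm eval}\ge\frac{32N^2H^2K}{\epsilon^2}\ln\frac{|\Pi|}{\delta_0}.$$

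*Then, with probability at least $1-\delta$:*

1. *every $\Psi_h$ is a strong cover, and hence a $1/2$-policy cover, of $\mathcal S_h$;*
2. *$V(\hat\pi)\ge V(\pi)-\epsilon$ for every policy $\pi$.*

*The algorithm uses at most $2Hn_{\rm reg}+NH^2n_{\rm psdp}+Hn_{\rm eval}$ episodes. Its running time is*

$$O\big(H^2n_{\rm reg}+NH^3n_{\rm psdp}+H^2n_{\rm eval}+H\,\mathrm{Time}_{\rm reg}(n_{\rm reg})+NH^2\,\mathrm{Time}_{\rm pol}(n_{\rm psdp})+H\,\mathrm{Time}_{\rm pol}(n_{\rm eval})\big).$$

Up to constants and logarithmic factors, the sample sizes compare as follows.

| | Misra et al. (2019) | Theorem 1 |
|---|---|---|
| $n_{\rm reg}$ | $N^6K^3\eta^{-3}\big(N^2K+\ln(\lvert\Phi_N\rvert/\delta)\big)$ | $N^4K^3\eta^{-3}\big(N^2K+\ln(\lvert\Phi_N\rvert/\delta)\big)$ |
| $n_{\rm psdp}$ | $N^4H^2K\eta^{-2}\ln(\lvert\Pi\rvert/\delta)$ | $N^3H^2K\eta^{-1}\ln(\lvert\Pi\rvert/\delta)$ |
| $n_{\rm eval}$ | $N^2H^2K\epsilon^{-2}\ln(\lvert\Pi\rvert/\delta)$ | the same |

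Since Theorem 1 permits larger samples, it contains the original Main Result. (The expanded episode count displayed there has $K$ in its $\ln|\Phi_N|$ term. This is a misprint: substituting that paper's own $n_{\rm reg}$ gives $K^3$.)

**Why take square roots?** Write $z=(x,a)$, and let $\nu$ and $\rho$ be the laws of $z$ and $x'$ in a sampled transition. The single function $W(z,x')=1+T(x'\mid z)/\rho(x')$ plays three roles:

- The Bayes regressor is $f^\star=1-1/W$.
- The training inputs have distribution $\frac12\nu\rho W$.
- The average of $W$, with $z$ drawn by $\pi$ and $x'$ drawn independently from $\rho(\cdot\mid E)$, is $1+\mathbb P_\pi[E]/\rho(E)$.

Inverting a regressor $f$ gives an estimate $\widehat W$. After clipping, $(\sqrt W-\sqrt{\widehat W})^2$ is at most a fixed multiple of $W(f-f^\star)^2$. The training distribution supplies exactly this weight $W$. Thus a small regression error makes $\sqrt W$ and $\sqrt{\widehat W}$ close in $L^2$, and the norm of $\sqrt W$ over $E$ is $\sigma_\pi(E)$.

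## 5 Related Work

The closest work is the original analysis of HOMER, in the Block MDP model of Du et al. (2019). We keep its induction over layers, its formula for the Bayes regressor, its lower bound on $\rho(s)$, and its choice of the cell that overlaps a state most. Our Lemma 3 replaces its couplings and its policy comparison lemma.

The comparison lemma in Appendix E.2 of the 2019 version also needs a correction. It asserts that, for every cell $B$ and state $s$,

$$\mathbb P_{\pi_1}[s]-\mathbb P_{\pi_2}[s]\le\frac{\rho(s)}{\rho(B)}\big(\mathbb P_{\pi_1}[B]-\mathbb P_{\pi_2}[B]\big)+o(1)$$

as the regression error vanishes. Suppose two actions lead deterministically to $s$ and $s'$, the policies $\pi_1$ and $\pi_2$ play them respectively, and $B=\mathcal X_{s'}$. The assertion then reads $1\le-1+o(1)$. A valid bound must account for the overlap of the cell with the state, as ours does. These comparisons concern the arXiv version; we have not examined the supplement to the conference version.

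Later work obtains covers without a reachability assumption by changing the algorithm. Mhammedi et al. (2023) use multi-step inverse kinematics. Rohatgi and Foster (2025) adapt HOMER to improper regression oracles, defining internal rewards through sampled cluster centers. Those results concern other algorithms and oracles, and we do not use them.

Our individual tools are familiar. Reading a density ratio off a classifier underlies noise-contrastive estimation (Gutmann and Hyvärinen, 2010). Qiu et al. (2022) apply it to transition kernels, using the logistic loss and a designed negative distribution with density bounded below. Hellinger-type distances are a standard route to bounds that scale with the quantity being estimated (Foster and Krishnamurthy, 2021). Jin et al. (2020) use a value-dependent guarantee to build constant-factor covers in tabular MDPs. Appendix A is the usual performance-difference analysis (Kakade and Langford, 2002; Bagnell et al., 2003), with the optimal value kept in the variance bound.

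## 6 Conclusion

The HOMER guarantee follows from an $L^2$ bound on the square root of a shifted density ratio. The proof never compares two observations or shows that the learned cells approximate the kinematic inseparability classes. It uses only that the regressor is accurate and depends on the next observation through its cell. We do not claim that the resulting exponents are optimal.

# Appendices

**Notation and overview.** Appendix A treats PSDP, and Appendix B proves Theorem 1. Appendix C proves two routine statistical facts used along the way. The hypotheses of Theorem 1 hold throughout.

Let $\mu_t$ be the law of $x_t$ under a uniformly chosen member of $\Psi_t$. If $\Psi_t$ is a strong cover, then $\mu_t(\mathcal X_s)\ge\bar\eta(s)/(2N)$ for all $s\in\mathcal S_t$. By (1), this gives

$$\mathbb P_\pi[x]\le2N\mu_t(x)\qquad\text{for every policy }\pi\text{ and every }x\in\mathcal X_t. \tag{2}$$

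## A Analysis of Policy Search

**Lemma 2.** *Consider a call $\mathrm{PSDP}(\Psi_{1:m},R',m,n)$ made by HOMER in which $\Psi_1,\dots,\Psi_m$ are strong covers. Let $V^\star=\max_\pi V(\pi;R')$ be the optimal value for $R'$ over all policies. If $\gamma>0$ and $n\ge32N^2H^2K\gamma^{-2}\ln(|\Pi|/\delta_0)$, then with probability at least $1-m\delta_0$,*

$$V^\star-V(\hat\pi_{1:m};R')\le\gamma\sqrt{V^\star}.$$

*Proof.* We may assume $\gamma<\sqrt{V^\star}$, since otherwise the claim is trivial.

Let $Q_t(x,a)$ be the expected reward in steps $t,\dots,m$ from playing $a$ at $x$ and then following $\hat\pi_{t+1:m}$. Write

$$Q_t(x,\pi)=\sum_a\pi(a\mid x)Q_t(x,a),\qquad G_t(x)=\max_aQ_t(x,a)-Q_t(x,\hat\pi_t)\ge0.$$

Fix $t$ and condition on $\hat\pi_{t+1:m}$. No reward arrives after step $m$, so Assumption 1(a) provides $\pi^\circ\in\Pi$ that is greedy for $Q_t$. For $\pi\in\Pi$, define the following function of one recorded tuple:

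$$Z_\pi=Kr\big(\pi^\circ(a\mid x)-\pi(a\mid x)\big).$$

Then $|Z_\pi|\le K$ and $\mathbb EZ_\pi=\mathbb E_{\mu_t}[Q_t(x,\pi^\circ)-Q_t(x,\pi)]$. Since $r^2\le r$ and $(u-v)^2\le u+v$ on $[0,1]^2$,

$$\mathbb EZ_\pi^2\le K\,\mathbb E_{\mu_t}\big[Q_t(x,\pi^\circ)+Q_t(x,\pi)\big]\le2KV^\star.$$

The last step holds because rewards are nonnegative: $\mathbb E_{\mu_t}Q_t(x,\pi)$ is at most the average value of the concatenated policies $(\psi,\pi,\hat\pi_{t+1:m})$ over $\psi\in\Psi_t$.

By the definition of CB, the empirical mean of $Z_{\hat\pi_t}$ is at most zero. Apply Lemma 5 with $\lambda=\gamma/(8NHK\sqrt{V^\star})\le1/K$. With probability at least $1-\delta_0$,

$$\mathbb E_{\mu_t}G_t\le2\lambda KV^\star+\frac{\ln(|\Pi|/\delta_0)}{\lambda n}\le\frac{\gamma\sqrt{V^\star}}{2NH}.$$

Take a union bound over $t$. For any policy $\pi$ we have $\mathbb E_\pi Q_t(x_t,a_t)=\mathbb E_\pi[r_t+Q_{t+1}(x_{t+1},\hat\pi_{t+1})]$, with $Q_{m+1}=0$. Telescoping and using (2),

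$$V(\pi;R')-V(\hat\pi_{1:m};R')=\sum_{t=1}^m\mathbb E_\pi\big[Q_t(x_t,a_t)-Q_t(x_t,\hat\pi_t)\big]\le2N\sum_{t=1}^m\mathbb E_{\mu_t}G_t\le\gamma\sqrt{V^\star}.\qquad\square$$

## B Analysis of HOMER

In B.1 and B.2, fix $h\ge2$ and suppose that $\Psi_1,\dots,\Psi_{h-1}$ are strong covers.

### B.1 The regression problem and a norm

Write $z=(x,a)\in\mathcal X_{h-1}\times\mathcal A$, and let $d_\pi$ be the law of $z$ under $\pi$. In a sampled transition, $z$ and $x'$ have laws

$$\nu(z)=\mu_{h-1}(x)/K,\qquad\rho(x')=\sum_z\nu(z)T(x'\mid z).$$

Put $\rho(s)=\rho(\mathcal X_s)$ and $C=2NK$. By (2), $d_\pi\le C\nu$ for every policy, and applying $T$ gives $\mathbb P_\pi[s]\le C\rho(s)$. Also, $\rho$ is an average of visitation distributions of policies. Hence

$$\eta/C\le\rho(s)\le\bar\eta(s)\qquad\text{for all }s\in\mathcal S_h. \tag{3}$$

For $x'\in\mathcal X_s$, define

$$W(z,x')=1+\frac{T(x'\mid z)}{\rho(x')}=\frac{\rho(s)+T(s\mid z)}{\rho(s)},$$

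where the emission probability cancels in the second equality. By (3), $1\le W\le L:=2C/\eta$.

The example $(z,x',1)$ has probability $\frac12\nu(z)T(x'\mid z)$, and $(z,x',0)$ has probability $\frac12\nu(z)\rho(x')$. The input distribution and the conditional mean of the label are therefore

$$D(z,x')=\tfrac12\nu(z)\rho(x')W(z,x'),\qquad f^\star=1-1/W.$$

By Assumption 1(b), $f^\star$ agrees with $f_\rho\in\mathcal F_N$ on these inputs. Lemma 6 then shows that, with probability at least $1-\delta_0$,

$$\text{some }f(z,x')\text{ that depends on }x'\text{ only through its cell has }\ \mathbb E_D(f-f^\star)^2\le\Delta. \tag{4}$$

Our choice of $\Delta$ satisfies $2CL^2\Delta=\kappa^2$. For nonempty $E\subseteq\mathcal X_h$, recall that $\sigma_\pi(E)=\sqrt{1+\mathbb P_\pi[E]/\rho(E)}$.

**Lemma 3.** *If (4) holds, then for every policy $\pi$, cell $B$, and nonempty $E\subseteq B$,*

$$|\sigma_\pi(E)-\sigma_\pi(B)|\le\frac{2\kappa}{\sqrt{\rho(E)}}.$$

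*Proof.* Let $\widehat W=1/\max\{1-f,\,1/L\}$, so that $\widehat W\le L$. Since $1/W=1-f^\star\ge1/L$, we have $|1/W-1/\widehat W|\le|f-f^\star|$. Pointwise, then,

$$\Big(\sqrt W-\sqrt{\widehat W}\Big)^2\le\frac{(W-\widehat W)^2}{W}=W\widehat W^2\Big(\frac1W-\frac1{\widehat W}\Big)^2\le L^2W(f-f^\star)^2.$$

Let $\|\cdot\|_E$ be the $L^2$ norm for the product distribution $d_\pi\otimes\rho(\cdot\mid E)$. Since $d_\pi\rho W\le C\nu\rho W=2CD$, summing the last display gives

$$\Big\|\sqrt W-\sqrt{\widehat W}\Big\|_E^2\le\frac{2CL^2\Delta}{\rho(E)}=\frac{\kappa^2}{\rho(E)}.$$

The same bound holds with $B$ in place of $E$.

By the definition of $W$, we have $\|\sqrt W\|_E=\sigma_\pi(E)$ and $\|\sqrt W\|_B=\sigma_\pi(B)$. For $x'\in B$, the value $\widehat W(z,x')$ depends only on $z$, so $\|\sqrt{\widehat W}\|_E=\|\sqrt{\widehat W}\|_B$. The triangle inequality yields

$$|\sigma_\pi(E)-\sigma_\pi(B)|\le\frac\kappa{\sqrt{\rho(E)}}+\frac\kappa{\sqrt{\rho(B)}}\le\frac{2\kappa}{\sqrt{\rho(E)}}.\qquad\square$$

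### B.2 From cells to a policy cover

**Lemma 4.** *Suppose that (4) holds, and that the conclusion of Lemma 2 holds with $\gamma=\kappa$ for each of $\psi_1,\dots,\psi_N$. Then $\Psi_h$ is a strong cover.*

*Proof.* Fix $s\in\mathcal S_h$ and a policy $\pi$ with $\mathbb P_\pi[s]=\bar\eta(s)$. Among the $N$ cells, choose $B$ so that $E=B\cap\mathcal X_s$ has $\rho(E)\ge\rho(s)/N$. Let $\psi$ be the policy trained to reach $B$. The optimal value for that task is $V^\star=\max_{\pi'}\mathbb P_{\pi'}[B]\ge\rho(B)>0$, and

$$\sqrt{\rho(B)+V^\star}-\sqrt{\rho(B)+\mathbb P_\psi[B]}\le\frac{V^\star-\mathbb P_\psi[B]}{\sqrt{V^\star}}\le\kappa.$$

Thus $\sigma_\pi(B)-\sigma_\psi(B)\le\kappa/\sqrt{\rho(B)}$. Applying Lemma 3 to both policies gives

$$\sigma_\pi(E)-\sigma_\psi(E)\le\frac{5\kappa}{\sqrt{\rho(E)}}\le5\kappa\sqrt{\frac N{\rho(s)}}=\frac16\sqrt{\frac\eta{\rho(s)}}.$$

By (1), which also holds for $\rho$, the left side is unchanged when $E$ is replaced by $\mathcal X_s$. Multiplying by $\sqrt{\rho(s)}$, we obtain

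$$\sqrt{\rho(s)+\bar\eta(s)}-\sqrt{\rho(s)+\mathbb P_\psi[s]}\le\frac{\sqrt\eta}6.$$

By (3), these two square roots sum to at most $2\sqrt{2\bar\eta(s)}\le3\sqrt{\bar\eta(s)}$. Multiplying their difference by their sum,

$$\bar\eta(s)-\mathbb P_\psi[s]\le\tfrac12\sqrt{\eta\,\bar\eta(s)}\le\tfrac12\bar\eta(s).\qquad\square$$

### B.3 Completing the proof

**The policy covers.** The law of $s_1$ does not depend on the policy, so $\Psi_1$ is a strong cover. Every oracle call uses fresh episodes, so Lemmas 2 and 6 apply conditionally on all earlier data. In particular, the cells are fixed when PSDP is run on them. By Lemma 4, if $\Psi_{1:h-1}$ are strong covers, then so is $\Psi_h$, except with conditional probability at most $(1+N(h-1))\delta_0$.

**The reward-sensitive step.** Given strong covers $\Psi_{1:H}$, apply Lemma 2 with $R'=R$ and $\gamma=\epsilon$. Since $V^\star\le1$, the policy $\hat\pi$ is $\epsilon$-optimal except with probability $H\delta_0$. The total failure probability is at most

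$$\Big(2H-1+N\tbinom H2\Big)\delta_0\le2NH^2\delta_0=\delta.$$

**Sample and computational complexity.** There are $H-1$ calls to REG, each using $2n_{\rm reg}$ episodes. There are $N\binom H2$ calls to CB using $n_{\rm psdp}$ episodes each, and $H$ calls using $n_{\rm eval}$ each. An episode takes $O(H)$ time. Summing these costs completes the proof of Theorem 1. $\square$

## C Supporting Results

Both statements are standard. The first is the i.i.d. form of a Bernstein-type inequality of Beygelzimer et al. (2011). A bar denotes the empirical mean over $n$ i.i.d. samples, and $\mathbb E$ denotes the mean over a fresh sample.

**Lemma 5.** *Let $\lambda>0$, and let $(Z_g)_{g\in\mathcal G}$ be finitely many functions of a sample with $|Z_g|\le1/\lambda$. With probability at least $1-\delta_0$, every $g\in\mathcal G$ satisfies*

$$\mathbb EZ_g\le\bar Z_g+\lambda\,\mathbb EZ_g^2+\frac{\ln(|\mathcal G|/\delta_0)}{\lambda n}.$$

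*Proof.* For $|u|\le1$ we have $e^{-u}\le1-u+u^2$. Hence $\mathbb Ee^{-\lambda Z_g}\le\exp(-\lambda\mathbb EZ_g+\lambda^2\mathbb EZ_g^2)$. By independence, $\exp\big(\lambda n(\mathbb EZ_g-\bar Z_g-\lambda\mathbb EZ_g^2)\big)$ has mean at most one. Apply Markov's inequality at level $|\mathcal G|/\delta_0$ and take a union bound. $\square$

**Lemma 6.** *Run REG on $n_{\rm reg}$ i.i.d. examples whose binary labels have conditional mean $f^\star\in\mathcal F_N$. With probability at least $1-\delta_0$, some $f\in\mathcal F_N$ with the same decoders as the output satisfies $\mathbb E(f-f^\star)^2\le\Delta$.*

*Proof.* Divide $[0,1]$ into $\lceil4/\Delta\rceil\le5/\Delta$ equal intervals. Let $\mathcal G\subseteq\mathcal F_N$ consist of the regressors whose table entries are midpoints of these intervals. Then $|\mathcal G|\le|\Phi_N|^2(5/\Delta)^{N^2K}$. For $g\in\mathcal G$, put

$$Z_g=(g-y)^2-(f^\star-y)^2=(g-f^\star)(g+f^\star-2y).$$

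We have $|Z_g|\le1$, $\mathbb EZ_g=\mathbb E(g-f^\star)^2$, and $\mathbb EZ_g^2\le4\,\mathbb EZ_g$.

Obtain $f\in\mathcal G$ by rounding the output's table and keeping its decoders. Each prediction moves by at most $\Delta/8$, so each loss moves by at most $\Delta/4$. The output's empirical loss is at most that of $f^\star$, so $\bar Z_f\le\Delta/4$. Lemma 5 with $\lambda=1/8$ now gives

$$\mathbb EZ_f\le\frac\Delta4+\frac12\mathbb EZ_f+\frac{8\ln(|\mathcal G|/\delta_0)}{n_{\rm reg}}\le\frac\Delta2+\frac12\mathbb EZ_f.$$

Rearranging proves the claim. $\square$
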